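# Sequential Federated Learning with Least-Visited Routing Is Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fed-CHS algorithm of Yan et al. (2024), a single model travels among edge servers (ESs). Each ES trains it and passes it to its least-visited neighbor, with ties going to the larger dataset. The route does not depend on the model, so one may hope to compute its long-run behavior, and hence the training error, from the network alone. We show that this is impossible. On finite undirected networks of maximum degree three, with all visit counts initially zero, the routing rule simulates an arbitrary counter machine. It is therefore undecidable whether a given link is ever used, and the possible long-run transition frequencies are exactly the limit-computable numbers in $[0,1]$. For one-dimensional quadratic losses and $K$ steps per cluster, no algorithm distinguishes an error floor of $O(1/K)$ from one arbitrarily close to the trivial bound $1/2$. For three fixed smooth losses on the real line, it is undecidable whether Fed-CHS converges.

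## 1 Introduction

Hierarchical federated learning groups clients into clusters, each served by an edge server (ES). Sequential federated learning (SFL) dispenses with the central server and passes one model from participant to participant. Fed-CHS (Yan et al., 2024) combines the two. In each round one ES performs $K$ gradient steps with its clients and then hands the model to an adjacent ES.

The next ES is chosen in two steps: keep the neighbors that have been visited least often, and among them take the one with the largest dataset. The convergence bounds of Yan et al. make no use of this rule. They contain heterogeneity terms that persist as the number of rounds grows, and they do not say how much of this error actually occurs on a given network.

The missing information looks easy to obtain. Once the first ES is drawn, the route is deterministic and depends only on a finite graph and the dataset sizes. Related rules that keep their memory on edges are well understood, and use all links equally often in the long run. This suggests the following question.

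> *Given the network, can one compute which links Fed-CHS will use, how often it will use them, and what error it will reach?*

We answer all three parts in the negative by programming the routing rule. Three features of the rule stand in the way. Links are undirected, so the model can enter any gadget from the wrong side. Counts start at zero and never decrease. Finally, every ES is visited infinitely often, so no part of the network can be set aside as undisturbed memory.

**Contributions:**

- **Constructively**, we compile any counter machine into a network of maximum degree three, which is the degree bound in the experiments of Yan et al. A counter is stored as the time offset between two rarely visited gadgets.
- **For the route**, we prove that link usage is undecidable and determine exactly which real numbers are transition frequencies. Both results hold on networks where all ESs receive asymptotically equal shares of the rounds.
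- **For learning**, we prove that the error floor is uncomputable for strongly convex losses, with fixed step sizes and with step sizes $1/(t+1)$. For non-convex losses, convergence is undecidable, and the communication needed to reach a target accuracy has no computable bound.

## 2 Related Work in Brief

**Least-Visited Walks.** Moving to a least-visited neighbor is known as Node Counting or LFV-v, and has been used for token circulation (Malpani et al., 2005). The strongest negative results we know concern the cover time. It can be superpolynomial (Koenig et al., 2001), but it is $O(M\Delta^{\mathrm{diam}})$ on $M$ vertices of maximum degree $\Delta$ (Akash et al., 2017). By contrast, the least-used-edge rule revisits every edge within $O(|E|\cdot\mathrm{diam})$ steps (Cooper et al., 2011), and the rotor walk settles into an Eulerian tour (Yanovski et al., 2003). We know of no earlier hardness or undecidability result for predicting Node Counting.

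**Convergence Guarantees for SFL.** Existing analyses treat random permutations (Li and Lyu, 2023), Markov chains (Even, 2023), and self-repellent random walks designed to have a prescribed limiting distribution (Hu et al., 2024). For models that migrate among ESs, Yan et al. (2024) and Shi et al. (2026) give upper bounds with a heterogeneity term. Our results limit how sharp any computable bound for Fed-CHS can be.

**Computation by Dynamical Systems.** The closest result is that of Gamarnik and Katz (2009), who simulate counter machines by queueing networks with static priorities. Their construction uses directed routes, queues that can shrink, and freely chosen arrival and service times, none of which is available here. Online gradient descent can encode polynomial-space computations (Chatziafratis et al., 2019), and replicator dynamics is Turing complete (Andrade et al., 2023). In those works the program is stored in the losses or payoffs. Here the model is one real number and the losses come from a fixed list of three.

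Several of our devices have precedents. Anderson and Mayr (1987) evaluate circuits by a greedy path. Our rings resemble the exclusive-or gadgets for Hamiltonian cycles of Garey et al. (1976). Storing a counter as an offset between clocks is familiar from hybrid automata (Henzinger et al., 1998). Describing the possible values of a dynamical invariant by a computability class follows Hochman and Meyerovitch (2010).

## 3 Programming Fed-CHS

### 3.1 Problem Setup

**Network and route:** A *network* is a finite connected simple graph on $M\ge2$ ESs with positive integer dataset sizes $D(v)$. We require distinct ESs with a common neighbor to have different sizes, so that the rule is unambiguous. The active ES in round $t$ is $m(t)$, and the *count* of $v$ is

$$c_t(v)=\#\{1\le t'\le t: m(t')=v\}.$$

The ES $m(t+1)$ is the neighbor of $m(t)$ that minimizes $c_t$, with ties going to the largest $D$. As in Yan et al., the start $m(0)$ is not counted. We call the travelling model the *token*.

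**Learning task:** Cluster $v$ has loss $F_v$. The objective is $F=\sum_vD(v)F_v/\sum_vD(v)$, with minimizer $w^*$. Round $t$ performs

$$w^t_0=w^t,\qquad w^t_{k+1}=w^t_k-\eta_kF'_{m(t)}(w^t_k)\quad(0\le k<K),\qquad w^{t+1}=w^t_K .$$

Throughout, $w\in\mathbb R$, gradients are exact, $\eta_k\in(0,1)$, and $\rho\triangleq\prod_k(1-\eta_k)$.

**Counter machines:** A counter machine has finitely many counters, initially zero, and a finite program. An instruction increments a counter, decrements a counter, or branches on whether a counter is zero. Halting means reaching a designated instruction that jumps to itself. Counter machines compute every computable function, and their halting problem is undecidable (Minsky, 1967). We give each instruction an output bit, so a machine produces a sequence $u_0,u_1,\dots$, one bit per step.

**Design goal:** The route should reproduce $u_0,u_1,\dots$. Since Fed-CHS draws $m(0)$ at random, it should do so from all but a prescribed fraction $\delta$ of the starts.

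### 3.2 Construction Description

The route will fall into *laps* $H=0,1,\dots$, and most ESs will be visited once per lap. During lap $H$, an ES is *fresh* if its count is $H$ and *spent* if its count is larger. A set of ESs is fresh, or spent, if all its members are.

**Clocked circuits:** The network implements the following device. It has a state $z^H$, a fixed-length vector of bits with $z^0=0$, and finitely many timers. It is specified by Boolean circuits $s_i(z)$, $u(z)$ and $\Phi(z,e)$. Timer $i$ *fires* in the laps

$$H_{i,0}=0,\qquad H_{i,n+1}=H_{i,n}+n+1+s_i\big(z^{H_{i,n}}\big).\tag{1}$$

Let $e_i^H=1$ if timer $i$ fires in lap $H$, and $e_i^H=0$ otherwise. Then $z^{H+1}=\Phi(z^H,e^H)$. The bit $u(z^H)$ is the *mode* of lap $H$.

**Rings:** A *ring* is a cycle whose length is a multiple of three. Every third vertex is a *spacer*, and has no neighbor outside the ring. The other vertices are *ports*. They form adjacent pairs called *sockets*, and each port has exactly one outside neighbor. Each ring gets as many sockets as the construction uses.

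A socket is either *active*, with ports named $a,b$, or *passive*, with ports named $p,q$. Each ring has a forward direction, in which these ports are met in the orders $a,b$ and $q,p$. A token that enters at $p$ and moves away from $q$ therefore goes around forward. When a ring appears as $R^{-1}$ in a call below, the socket used by that call is oriented the other way and sends the token around backward.

**Attachments:** Each socket belongs to exactly one attachment from the following table. The last column compares dataset sizes. Claws are used only in Theorem 4.5.

| Attachment | Sockets | Added edges | Order of sizes |
|---|---|---|---|
| Call $[Z_1;Z_2,\dots,Z_r]$ | active $ab$; passive $p_iq_i$ in ring $Z_i$ | $ap_1,\ q_1p_2,\dots,q_{r-1}p_r,\ q_rb$ | $p_1>\dots>p_r>b>q_r>\dots>q_1>a$ |
| Timer, with new vertices $x,x',y,y'$ | active $ab$; passive $pq$ in a ring $E$ | $ax,\ xp,\ qx',\ x'b,\ xy,\ x'y'$ | $x>x'>p>b>y>y'>q>a$ |
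| Latch, with a new 4-cycle $v_1v_2v_3v_4$ | active $ab$ (read) and $a'b'$ (write); passive $pq$ in a ring $A$ and $p'q'$ in a ring $B$ | $av_1,\ v_4p,\ qb,\ a'p',\ q'v_2,\ v_3b'$ | $v_1>v_2>v_3>v_4$; $p>b>q>a$; $p'>b'>q'>a'$ |
| Claw, with new vertices $x,h,y,y'$ | active $ab$ | $ax,\ xb,\ xh,\ hy,\ hy'$ | $x>b>a>h>y>y'$ |

A call will mean: if $Z_1$ is fresh, go around $Z_1,\dots,Z_r$ in this order, and otherwise do nothing. For $r=1$ we write $[Z_1]$.

**Wires and gates:** A *wire* is a ring with only passive sockets, used to hold a bit. Its value is $1$ if it is fresh and $0$ if it is spent. A ring is *new* if no earlier instruction mentions it, so a new wire has value $1$. There are two gates.

- *Negation with fan-out* is the call $[X;Y_1,\dots,Y_r]$, where the outputs $Y_i$ are new wires.
- *NAND* of distinct wires $X,Y$ is the sequence of calls $[X;W]$, $[Y]$, $[W]$. Here $W$ is a new ring with one active socket, which carries the call $[Y;Z]$. The output $Z$ is a new wire.

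Gates consume their inputs. A value needed several times is first copied by two negations. In this way any Boolean circuit becomes a sequence of calls.

**The main ring:** One ring has only active sockets. In forward order, they carry the instructions of Algorithm 1. For each timer $i$, a ring $R_i$ has one active socket, which carries that timer, and the associated ring $E_i$ is a wire. For each state bit $j$ there is a latch with wires $A_j,B_j$. The *blocks* $P_1,\dots,P_N,Q_1,\dots,Q_N$ are rings with two passive sockets, hence with six vertices each.

> **Algorithm 1: One lap of the main ring**
>
> 1. For each $j$, read latch $j$ into $A_j$.
> 2. Using gates, compute new wires $S_i=s_i(z)$ and $\bar S_i=1-s_i(z)$.
> 3. For each $i$, perform $[\bar S_i;R_i]$ and $[S_i;R_i^{-1}]$. This yields $E_i=1-e_i$.
> 4. Using gates, compute new wires $U=u(z)$, $\bar U=1-u(z)$ and $B_j=\Phi_j(z,e)$.
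> 5. Perform $[U;P_1,\dots,P_N,Q_1,\dots,Q_N]$ and $[\bar U;P_1,Q_1,\dots,P_N,Q_N]$.
> 6. Perform $[X]$ for every wire $X$ other than the $B_j$.
> 7. For each $j$, write $B_j$ to latch $j$.

**Good starts:** Replace the spacer before the first socket of the main ring by a path $g_0,\dots,g_{\Lambda+2}$, listed in forward order. Its vertices count as spacers, and their sizes increase along the path. The *good starts* are $g_1,\dots,g_\Lambda$.

**Dataset sizes:** There are three tiers. The latch vertices $v_1,\dots,v_4$ are largest, spacers come next, and all other vertices are smallest. Choose distinct sizes that respect the tiers and the orders above.

Let $V_+=\bigcup_iP_i$ and $V_-=\bigcup_iQ_i$. Before fixing the top tier, enlarge one spacer of $P_1$ or $Q_1$ so that $V_+$ and $V_-$ have equal total size. This spacer shares no neighbor with another spacer, so no ambiguous tie arises.

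**Network size:** The graph is connected and has maximum degree three. It has $M_0+12N+\Lambda$ vertices, where $M_0$ is linear in the size of the clocked circuit and does not depend on $N$ or $\Lambda$.

## 4 Theoretical Results

Below, $\delta,\varepsilon\in(0,1)$ are rational. In every constructed network, the good starts form at least a fraction $1-\delta$ of all ESs, and the conclusions hold from every good start. Appendix A compares our losses with the assumptions of Yan et al.

### 4.1 For the route

**Theorem 4.1.** *From a counter machine with outputs $u_0,u_1,\dots$, an integer $N\ge1$ and $\delta$, one can compute a network as in Section 3.2 and a link $\alpha\beta$ such that the route splits into finite laps with the following properties.*

1. *The sequence of modes is $u_0$, followed by $n$ or $n+1$ copies of $u_n$ for $n=1,2,\dots$.*
2. *Each lap visits $\alpha$ once. The token leaves $\alpha$ for $\beta$ exactly in the laps of mode $1$, and the link is not otherwise used.*
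3. *Each lap visits the $12N$ block vertices once each, in consecutive rounds, block by block. The order is $P_1,\dots,P_N,Q_1,\dots,Q_N$ in mode $1$, and $P_1,Q_1,\dots,P_N,Q_N$ in mode $0$.*
4. *Every ES satisfies $c_T(v)=T/M+O(\sqrt T)$.*

*Proof.* See Appendix B.

The *transition frequency* from $\alpha$ to $\beta$ is the limiting fraction of departures from $\alpha$ that go to $\beta$, when this limit exists. A real number is *limit-computable* if it is the limit of a computable sequence of rationals.

**Theorem 4.2.** *(a) It is undecidable whether Fed-CHS, on a given network with a given start, ever uses a given link.*

*(b) A number $\theta\in[0,1]$ is a transition frequency on some network if and only if it is limit-computable.*

*Both statements remain true for networks of maximum degree three on which $c_T(v)/T\to1/M$ for every $v$.*

*Proof.* See Appendix C.

**Remark 4.3.**

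- Every ES is reached within $O(M3^M)$ rounds (Akash et al., 2017). By (a), no computable function of $M$ bounds the round in which a link is first used.
- By (b), some single finite network has Chaitin's halting probability as a transition frequency.
- Hardness persists when the counts stay close together. Appendix B shows that Algorithm 1 implements any clocked circuit, and without timers all counts stay within $2$ of each other. Deciding whether an iterated Boolean circuit ever sets a given bit is PSPACE-hard, because a circuit can perform one step of a polynomial-space Turing machine. So link usage is PSPACE-hard on these networks.

### 4.2 For strongly convex loss function

Give ES $v$ the *label* $\lambda_v=1$ on $V_+$, $\lambda_v=-1$ on $V_-$, and $\lambda_v=0$ elsewhere. Let

$$F_v(w)=\tfrac12(w-\lambda_v)^2,\qquad w^0\in[-1,1].\tag{2}$$

Since $\sum_vD(v)\lambda_v=0$, we have $w^*=0$ and $F(w)-F(w^*)=w^2/2$. The iterates stay in $[-1,1]$, so the *error floor*

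$$\mathcal E\triangleq\limsup_{T\to\infty}\big(F(w^T)-F(w^*)\big)$$

is at most $1/2$ for every route.

**Theorem 4.4.** *Fix $K$, the step sizes, $\varepsilon$ and $\delta$. From a counter machine one can compute a network of maximum degree three with losses (2) such that*

$$\mathcal E\le18(1-\rho)^2\ \text{ if the machine never halts},\qquad \mathcal E\ge\tfrac12-\varepsilon\ \text{ if it halts}.$$

*One can also compute a network for which the two cases are exchanged.*

Decaying step sizes do not remove the obstruction, because the visit shares themselves can carry the output of the machine.

**Theorem 4.5.** *From a counter machine, $\varepsilon$ and $\delta$, one can compute a network of maximum degree three and disjoint sets $V_+,V_-$ of equal total size such that*

$$\Gamma\triangleq\limsup_{T\to\infty}\frac{|c_T(V_+)-c_T(V_-)|}{T}$$

*is at most $\varepsilon$ if the machine never halts, and at least $\delta/42$ if it halts. Here $c_T(V_\pm)=\sum_{v\in V_\pm}c_T(v)$. With losses (2), $K=1$ and step size $1/(t+1)$ in round $t$, the error floor is $\Gamma^2/2$.*

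*Proof of Theorems 4.4 and 4.5.* See Appendix D.

**Remark 4.6.** We have $1-\rho\le\sum_k\eta_k$, which gives the following consequences.

- For the schedule $\eta_k=1/(2K\sqrt{k+1})$ of Yan et al., the small floor in Theorem 4.4 is at most $18/K$. For their schedule $\eta_k=1/(2K^2)$ it is at most $4.5/K^2$. With the latter and $K=20$, no algorithm separates $\mathcal E\le0.012$ from $\mathcal E\ge0.49$.
- Suppose an algorithm always returns a rational upper bound on $\mathcal E$, given the network, labels and start. Then it returns at least $1/2-\varepsilon$ on some instance whose floor is at most $18(1-\rho)^2$. Otherwise it would decide halting.
- In Theorem 4.5, $\varepsilon$ can be arbitrarily small for fixed $\delta$. So with decaying steps, the floor cannot be approximated within any constant factor.

### 4.3 For non-convex loss function

Let $\chi(w)=\min\{1,\max\{0,4w-1\}\}$. Define three losses by

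$$f_\lambda(0)=0,\qquad f'_\lambda(w)=w-\chi(w)-\lambda\big(1-\chi(w)\big),\qquad\lambda\in\{-1,0,1\},\tag{3}$$

and put $F_v=f_{\lambda_v}$. Then $F=f_0$, whose unique global minimizer is $w^*=1$, with $F(w^*)=-1/8$.

**Theorem 4.7.** *Fix $\delta$ and step sizes with $\sum_k\eta_k\le1/24$, and let $w^0=0$. From a counter machine one can compute a network of maximum degree three with losses (3) such that:*

- *if the machine halts, then $w^t\to w^*$, and $|w^{t+1}-w^*|=\rho\,|w^t-w^*|$ for all large $t$;*
- *if it never halts, then $w^t$ does not converge, and $F(w^t)-F(w^*)\ge1/8$ for every $t$.*

*Proof.* See Appendix E.

**Remark 4.8.** The losses (3) are $L$-smooth with $L=7$. The schedule $\eta_k=1/(LK\sqrt{k+1})$ of Yan et al. meets the hypothesis for $K\ge48$.

Yan et al. measure communication by the number of bits sent before a target accuracy is reached. Here the gap cannot fall below $1/8$ until the simulated machine halts. Thus, even among instances that converge at an eventually linear rate, this cost is not bounded by any computable function of the instance.

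## 5 Conclusion

The two-step routing rule of Fed-CHS can carry out any computation on a finite network of maximum degree three. Its link usage, error floor and convergence therefore admit no algorithmic characterization.

These are worst-case results about designed networks. They rely on the prescribed tie-breaking by dataset size, and they say nothing about the excluded fraction $\delta$ of starts. We do not know whether the same problems are decidable on trees or under uniformly random tie-breaking.

## A Assumptions

Cluster $v$ holds $D(v)$ identical samples with loss $F_v$, so the sampling variance is zero. The losses (2) are $1$-smooth and $1$-strongly convex, and the losses (3) are $7$-smooth. In both cases $|F_v'-F'|\le1$ everywhere, so the heterogeneity assumption of Yan et al. holds with $\sigma=1$.

Their strongly convex analysis also assumes bounded gradients. For (2), the gradients are bounded by $2$ on $[-1,1]$, which contains all iterates. No strongly convex function has a globally bounded gradient.

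## B Proof of Theorem 4.1

### B.1 Key Lemmas

The lemmas are proved in Appendix F. Call the vertices named $y$, $y'$ and $h$ *inner*. Lemmas B.1–B.5 concern a lap $H$ in which every non-inner vertex has count at least $H$. Ring vertices and latch vertices have no inner neighbors, so:

> **(★)** From a ring vertex or latch vertex that has a fresh neighbor, the token moves to the largest fresh neighbor.

The token *runs* a fresh ring if it enters at one port of a passive socket and visits each vertex of the ring once, in cyclic order, ending at the other port of that socket. This last port is the *exit*. An excursion at an active socket is allowed.

Suppose the token comes from a spacer to one port of an active socket while the other port is fresh. It *crosses* the socket if that other port is the next vertex of the ring that it visits. Arrivals at active sockets below are always of this kind.

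**Lemma B.1 (Rings).** *Let the token enter a fresh ring at a passive port. Suppose that*

*(a) the active socket of the ring, if there is one, is crossed when it is reached;*

*(b) no passive port other than the exit is adjacent to a fresh timer vertex $x,x'$ or a fresh latch vertex.*

*Then the ring is run. If the outside neighbor of the exit is fresh, the token moves there next.*

In Lemmas B.2–B.5, condition (b) is assumed for each ring that is entered. It is verified in Section B.2.

**Lemma B.2 (Calls).** *Let the token arrive at port $a$ of $[Z_1;Z_2,\dots,Z_r]$. If $Z_1$ is spent, it moves directly to $b$. If all $Z_i$ are fresh and satisfy (a), it runs them in order and then moves to $b$.*

**Lemma B.3 (Gates).** *If each input wire is fresh or spent and the new rings are fresh, the two gates compute negation and NAND. Afterwards the input wires and the auxiliary ring $W$ are spent.*

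**Lemma B.4 (Timers).** *Let the token arrive at the active socket of a timer. Put $s=0$ if it arrives at $a$, and $s=1$ if it arrives at $b$. Suppose that $E$ is fresh, that $x,x'$ have count $C\ge H$, and that $y,y'$ have count $C-n$ with $n\ge0$. Then the socket is crossed.*

- *If $C>H$, the token moves directly to the other port.*
- *If $C=H$, then $E$ is run, and the counts become $H+n+1+s$ at $x,x'$ and $H+s$ at $y,y'$.*

**Lemma B.5 (Latches).** *(Read.) If the four latch vertices have count $H+z$ with $z\in\{0,1\}$, and $A$ is fresh, then the read socket is crossed. Afterwards $A$ has value $z$ and the latch vertices have count $H+1$.*

*(Write.) If the latch vertices and the ports $a,p$ have count $H+1$, and $B$ has value $z'$, then the write socket is crossed. Afterwards $B$ is spent and the latch vertices have count $H+1+z'$.*

**Lemma B.6 (Counters).** *From a counter machine one can compute a clocked circuit whose modes are as in Theorem 4.1(1).*

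### B.2 Completing the Proof of Theorem 4.1

Take any clocked circuit and start at a good vertex $g_\ell$. We prove by induction that the following holds at the beginning of lap $H$.

- The token is at $g_\ell$, and every ring vertex has count $H$.
- The vertices of latch $j$ have count $H+z_j^H$.
- If timer $i$ has fired $n$ times, its vertices $x,x'$ have count $H_{i,n}\ge H$, and $y,y'$ have count $H_{i,n}-n$.

This holds for $H=0$, when all counts vanish. It implies that every non-inner vertex has count at least $H$ throughout lap $H$.

*Motion along the main ring.* Sizes increase along the path, so the token moves to $g_{\ell+1}$ and then to $g_{\ell+2}$. From then on, at every spacer the preceding vertex is spent and the following one is fresh, so the token moves forward.

After crossing a socket, the token moves to the next spacer. Indeed, by (★) only a fresh latch vertex could be preferred. The only second port adjacent to a latch vertex is $b'$, which is reached after that latch has been read and is spent. It remains to check that every socket is crossed with the intended effect.

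*Condition (b).* This condition concerns only the wires $A_j$, $B_j$ and $E_i$. The first instruction that can enter $A_j$ is the read of latch $j$, which visits all four latch vertices before entering $A_j$. After line 1 every latch is spent, and no $B_j$ has yet been entered.

The first instruction that can enter $E_i$ is the crossing of timer $i$. At that entry, one of $x,x'$ has just been visited and the other is adjacent to the exit. After the crossing both are spent, whether or not the timer fired. So (b) always holds.

*The instructions.* By Lemma B.5, line 1 gives $A_j=z_j^H$. By Lemma B.3, line 2 computes $S_i$ and $\bar S_i$.

In line 3 exactly one of these two wires is fresh. Hence $R_i$ is run once, forward if $s_i(z^H)=0$ and backward otherwise. By Lemma B.4, $E_i$ becomes spent exactly when $H=H_{i,n}$, so $E_i=1-e_i^H$. In that case the new counts are $H_{i,n+1}$ at $x,x'$ and $H_{i,n+1}-(n+1)$ at $y,y'$, by (1).

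Line 4 computes $U$, $\bar U$ and $B_j=z_j^{H+1}$. In line 5 exactly one call is executed, and it runs all blocks in the stated order. After line 6 every $A_j$ has been run, so Lemma B.5 applies to line 7. It leaves latch $j$ with count $H+1+z_j^{H+1}$.

Only fresh rings are entered, so no ring is run twice. Every ring other than the main ring has been run: the rings $W$ within their gates, the $R_i$ in line 3, the blocks in line 5, and the wires by the end of line 7. Finally the token passes through $g_0,\dots,g_\ell$, which are still fresh. Every ring vertex now has count $H+1$, and the induction is complete.

*The four properties.* Use the clocked circuit of Lemma B.6, which gives (1), and choose $\Lambda$ so that $\Lambda\ge(1-\delta)M$. Let $\alpha\beta$ be the edge $ap_1$ of the first call in line 5. The description of a lap gives (2) and (3).

For (4), ring and latch counts lie in $[H,H+2]$ during lap $H$. If $H_{i,n}\le H<H_{i,n+1}$ with $n\ge1$, the four counts of timer $i$ lie in $[H_{i,n-1},H_{i,n+1}]$. This interval has length at most $2n+3$, and $H\ge n(n+1)/2$. So every count is $H+O(\sqrt H)$. The counts sum to $T$, which gives (4). ∎

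## C Proof of Theorem 4.2

**(a)** Give the halting instruction output $1$ and all other instructions output $0$. We call this the *halting output*. By Theorem 4.1, the link $\alpha\beta$ is used if and only if the machine halts.

**(b)** The route is computable, so every transition frequency is a limit of a computable sequence of rationals.

Conversely, let $\theta\in[0,1]$ be limit-computable. Rounding gives a computable sequence of integers $0\le\kappa_j\le j$ with $\kappa_j/j\to\theta$. We first construct a machine whose output has density $\theta$.

The machine has two banks of counters, as well as work counters. After a finite initialization it proceeds in stages $j=1,2,\dots$. In stage $j$, one bank holds $\kappa_j$ and $j-\kappa_j$, and two routines are interleaved.

- The first repeatedly emits the word $1^{\kappa_j}0^{j-\kappa_j}$. It moves each of the two stored numbers into a spare counter, emitting one symbol per unit moved. After each word the counters and their spares exchange roles.
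- The second executes one instruction after each emitted symbol. It clears the other bank and computes $\kappa_{j+1}$ and $j+1-\kappa_{j+1}$ there.

When the second routine finishes, the first completes its current word and the banks exchange roles. All exchanges take place in the finite control, so consecutive symbols are separated by a bounded number of instructions. Pad with idle instructions to make this number constant, and let the output bit be the most recently emitted symbol.

Each stage is finite and contains at least one word. A word of length $j$ is therefore preceded by at least $j(j-1)/2$ symbols, so an incomplete last word is negligible. The densities of the words tend to $\theta$. Hence $\Sigma_n\triangleq u_0+\dots+u_n=\theta n+o(n)$, and

$$\sum_{i\le n}i\,u_i=n\Sigma_n-\sum_{i<n}\Sigma_i=\theta n^2/2+o(n^2).$$

By Theorem 4.1(1), steps $0,\dots,n$ occupy $n^2/2+O(n)$ laps, of which $\theta n^2/2+o(n^2)$ have mode $1$. The next step occupies only $O(n)$ laps. So mode $1$ has density $\theta$, and by Theorem 4.1(2) this is the transition frequency from $\alpha$ to $\beta$.

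The last assertion of the theorem follows from Theorem 4.1(4). ∎

## D Proof of Theorems 4.4 and 4.5

### D.1 Key Lemmas

**Lemma D.1.** *Use the losses (2) with fixed step sizes. If every sum of consecutive terms of $\lambda_{m(t_0)},\dots,\lambda_{m(T-1)}$ lies in $[-6,6]$, then*

$$|w^T|\le\rho^{T-t_0}|w^{t_0}|+6(1-\rho).$$

**Lemma D.2 (Claws).** *Suppose the counts of a claw start at zero. Suppose also that once in each lap the token arrives at its fresh port $a$ while $b$ is fresh. Then the socket is always crossed, and $x$ has count at least $H$ at the beginning of lap $H$. The number $\nu_H$ of rounds spent in $\{x,h,y,y'\}$ during lap $H$ depends only on $H$. It satisfies $\nu_H\le4H+7$ for all $H$, and $\nu_H\ge2H$ for infinitely many $H$. Through lap $H$, all four counts are at most $3(H+1)$.*

### D.2 Completing the Proof of Theorem 4.4

Choose $N$ with $2\rho^{6N}\le\varepsilon$, and apply Theorem 4.1 with the halting output.

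Suppose all late laps have mode $0$. The nonzero labels along the route then eventually alternate between six copies of $1$ and six copies of $-1$. Lemma D.1 gives $\limsup_T|w^T|\le6(1-\rho)$, so $\mathcal E\le18(1-\rho)^2$.

Suppose all late laps have mode $1$. Each of them contains $6N$ consecutive rounds with label $1$. After these rounds, $w\ge1-2\rho^{6N}\ge1-\varepsilon$. Hence $\mathcal E\ge(1-\varepsilon)^2/2\ge1/2-\varepsilon$.

The first case occurs if the machine never halts, and the second if it halts. Complementing the output bits exchanges them. ∎

### D.3 Completing the Proof of Theorem 4.5

Use the halting output, and give each block a third socket, which is active and carries a claw. A block now consists of nine ring vertices and four claw vertices. Define $V_\pm$ using these larger blocks, and balance their sizes as before.

Both calls in line 5 run the blocks forward. By Lemma D.2, the induction in Section B.2 therefore goes through, with the added invariant that each claw vertex $x$ has count at least $H$.

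Choose $N\ge\max\{M_0,1/\varepsilon\}$, and choose $\Lambda$ so that $M=\lceil27N/\delta\rceil$. At most $M_0+26N\le\delta M$ starts are not good, and $M\le28N/\delta$.

Let round $T$ lie in lap $H$. The ring vertices of the blocks give $T\ge18NH$. Every count is at most $3(H+1)$. For rings and latches this is immediate, and for claws it is Lemma D.2. For a timer whose latest firing lap is $H_{i,n}\le H$, it follows from $n\le H$ and $H_{i,n+1}\le2H+2$. Thus

$$18NH\le T\le3M(H+1).\tag{4}$$

Every block receives exactly $9+\nu_H$ rounds in lap $H$. So $d_T\triangleq c_T(V_+)-c_T(V_-)$ vanishes at the end of each lap.

If the machine never halts, the blocks alternate, and $|d_T|\le4H+16$ throughout lap $H$. By (4), $\Gamma\le2/(9N)\le\varepsilon$.

If it halts, infinitely many laps have mode $1$ and $\nu_H\ge2H$. In such a lap, $d_T\ge2NH$ just after $P_N$ is run. By (4), $\Gamma\ge2N/(3M)\ge\delta/42$.

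Finally, step sizes $1/(t+1)$ make $w^{T+1}$ the mean of $\lambda_{m(0)},\dots,\lambda_{m(T)}$. A good start has label $0$, so $w^{T+1}=d_T/(T+1)$ and $\mathcal E=\Gamma^2/2$. ∎

## E Proof of Theorem 4.7

Choose $N$ with $\frac54\rho^{6N}\le\frac12$, and apply Theorem 4.1 with the halting output. Let $\tilde w^t$ be the iterates for the quadratic losses (2) along the same route, with $\tilde w^0=0$.

Until the token enters $P_1$ in a lap of mode $1$, Lemma D.1 gives $|\tilde w^t|\le6(1-\rho)\le1/4$. The inner iterates of a round lie between $\tilde w^t$ and $\tilde w^{t+1}$, so they obey the same bound. On $[-1/4,1/4]$ we have $f'_\lambda(w)=w-\lambda$. By induction, $w^t=\tilde w^t$ up to that time.

If the machine never halts, this holds for all $t$. Then $F(w^t)=(w^t)^2/2\ge0$, so the gap is at least $1/8$. Each round with label $1$ moves the iterate by $(1-\rho)(1-w^t)\ge\frac34(1-\rho)$. There are infinitely many such rounds, so $w^t$ does not converge.

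If the machine halts, the first lap of mode $1$ contains $6N$ consecutive rounds with label $1$, beginning at a point of $[-1/4,1/4]$. Since $f_1'(w)=w-1$ everywhere, these rounds end with $0\le1-w\le\frac54\rho^{6N}\le\frac12$. On $[1/2,1]$ all three losses have derivative $w-1$. The iterates therefore stay in this interval, and every later round multiplies $1-w$ by $\rho$. ∎

## F Deferred Proof of Lemmas

### F.1 Proof of Lemma B.1

At the entry port, the outside neighbor has just been visited, and the spacer is larger than the exit. So the token moves to the spacer. At each spacer, the previous vertex is spent and the next is fresh.

Suppose the token reaches the first port of another passive socket. We claim that it moves to the second port. By (★), it suffices that the outside neighbor of the first port be spent or smaller than the second port.

- In a call, the outside neighbor of $q_i$ is $p_{i+1}$ or $b$, which is smaller than $p_i$. The outside neighbor of $p_i$ is $q_{i-1}$ or $a$, which is smaller than $q_i$.
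- In a timer, both outside neighbors are spent by (b).
- In a latch, the outside neighbors of $p$ and $q'$ are spent by (b). Those of $q$ and $p'$ are $b<p$ and $a'<q'$.

An active socket is crossed by (a). At the second port of either kind of socket, the next spacer is fresh. Only a latch vertex could be larger. For a passive port such a neighbor is spent by (b), and active ports outside the main ring have no latch neighbors. So the token moves to the spacer.

The token thus reaches the exit, where both ring neighbors are spent. The last claim follows from (★). ∎

### F.2 Proof of Lemma B.2

At $a$, the preceding spacer is spent, $b$ is fresh, and $p_1>b$. So the token moves to $p_1$ if it is fresh, and to $b$ otherwise. In the first case, Lemma B.1 takes it around $Z_1$ to $q_1$, then to $p_2$, and so on until it moves from $q_r$ to $b$. ∎

### F.3 Proof of Lemma B.3

By Lemma B.2, the call $[X;Y_1,\dots,Y_r]$ spends the $Y_i$ exactly when $X$ is fresh. So each $Y_i$ takes the negated value, and $X$ ends spent.

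For NAND, first suppose $X=1$. The call $[X;W]$ runs $W$, and the inner call $[Y;Z]$ spends $Z$ exactly when $Y=1$. Now $X,Y,W$ are spent, and the remaining two calls do nothing.

If $X=0$, the first call does nothing and $[Y]$ leaves $Y$ spent. Then $[W]$ runs $W$, whose inner call does nothing. So $Z=1$. ∎

### F.4 Proof of Lemma B.4

If $C>H$, both $x$ and $x'$ are spent, and (★) gives the claim. Let $C=H$.

From $a$, the token moves to $x$ because $x>b$. The neighbors of $x$ are $a$, $p$ and $y$, with counts $H+1$, $H$ and $H-n$. Since $p>y$, the token goes to the leaf $y$ and back exactly $n$ times, and then moves to $p$. It runs $E$ and moves from $q$ to $x'$. There $q$ is spent, $b$ is fresh and $b>y'$. So it makes $n$ trips to $y'$ and moves to $b$.

From $b$, the token moves to $x'$ because $x'>a$. Now the fresh ring neighbor is $q$, and $y'>q$, so the leaf wins the tie at count $H$. The token makes $n+1$ trips to $y'$, runs $E$ backward, and moves from $p$ to $x$. Since $y>a$, it makes $n+1$ trips to $y$ and moves to $a$.

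In both cases each leaf gains $n+s$ visits, and each of $x,x'$ gains $n+s+1$. ∎

### F.5 Proof of Lemma B.5

*Read.* If $z=1$, then $v_1$ is spent, so the token moves from $a$ to $b$ and $A$ stays fresh. If $z=0$, then (★) gives the path $a,v_1,v_2,v_3,v_4,p$. Here we use $v_2>v_4$ at $v_1$, and the fact that latch vertices are larger than all ports. The token then runs $A$ and moves from $q$ to $b$.

*Write.* If $B$ is spent, the token moves from $a'$ to $b'$. Otherwise it enters $B$, because $p'>b'$, and runs it. It is then at $q'$, and continues as follows.

- All three neighbors of $q'$ have count $H+1$, and $v_2$ is the largest.
- All three neighbors of $v_2$ have count $H+1$, and $v_1$ is the largest.
- At $v_1$, the least-visited neighbors are $v_4$ and $a$, and $v_4$ is larger.
- At $v_4$, the least-visited neighbors are $v_3$ and $p$, and $v_3$ is larger.
- At $v_3$, the only fresh neighbor is $b'$.

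So each latch vertex gains one visit, and the token reaches $b'$. ∎

### F.6 Proof of Lemma B.6

Use one timer for each counter $i\ge1$, and a reference timer $0$. Write $H_{i,n}=n(n+1)/2+\phi_{i,n}$. By (1), $\phi_{i,0}=0$, and $\phi_{i,n+1}-\phi_{i,n}\in\{0,1\}$ is the value of $s_i$ at firing $n$. Hence, whatever the circuits do,

$$\frac{n(n+1)}2\le H_{i,n}\le\frac{n(n+1)}2+n<\frac{(n+1)(n+2)}2 .$$

Put $\tau_n=\max_iH_{i,n}$ and $\tau_{-1}=-1$. By the display, each timer fires exactly once in the laps $\tau_{n-1}<H\le\tau_n$. Call these laps *epoch $n$*. Epoch $0$ is a single lap. For $n\ge1$, epoch $n$ has $n$ or $n+1$ laps, because $\max_i\phi_{i,n}-\max_i\phi_{i,n-1}\in\{0,1\}$.

The state $z$ records three things: the current instruction, which timers have fired in the current epoch, and which of them fired in the same lap as timer $0$. Encode it so that the initial state is $0$. The mode $u(z)$ is the output bit of the current instruction. The shifts depend only on that instruction.

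- To increment counter $i$, set $s_i=1$ and all other shifts to $0$.
- To decrement counter $i$, set $s_i=0$ and all other shifts to $1$.
- For a branch or the halting instruction, set all shifts to $0$.

The circuit $\Phi$ updates the records from $e$. When they show that every timer has fired, it selects the next instruction and clears them. A branch on counter $i$ takes its zero branch exactly when timers $i$ and $0$ fired in the same lap.

We claim that epoch $n$ holds the instruction executed at step $n$, and that counter $i$ before this step equals

$$\phi_{i,n}-\phi_{0,n}=H_{i,n}-H_{0,n}.$$

This is true for $n=0$. If it holds for $n$, the shifts change these differences exactly as the instruction changes the counters, and simultaneous firing is the correct zero test. So it holds for $n+1$. Every lap of epoch $n$ therefore has mode $u_n$. ∎

### F.7 Proof of Lemma D.1

For the losses (2), one round is $w^{t+1}=\rho w^t+(1-\rho)\lambda_{m(t)}$. With $I=T-t_0-1$, this gives

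$$w^T=\rho^{T-t_0}w^{t_0}+(1-\rho)\sum_{i=0}^{I}\rho^i\lambda_{m(T-1-i)} .$$

Let $\sigma_i=\sum_{j\le i}\lambda_{m(T-1-j)}\in[-6,6]$. Summation by parts turns the last sum in the display into $\sum_{i<I}(\rho^i-\rho^{i+1})\sigma_i+\rho^I\sigma_I$. This is a convex combination of the $\sigma_i$, so it lies in $[-6,6]$. ∎

### F.8 Proof of Lemma D.2

Call a move from $x$ to $h$ a *burst*. Whenever the token is outside the claw,

$$c(h)=c(y)+c(y')+(\text{number of bursts so far}).\tag{5}$$

We show by induction that $c(x)\in\{H,H+1\}$ at the beginning of lap $H$, and that the value $H+1$ occurs only after a burst in lap $H-1$. There are three cases.

- If $x$ is spent, the token moves from $a$ to $b$.
- If $x$ is fresh and $c(h)\ge H$, it follows $a,x,b$, because $x>b>h$.
- If $x$ is fresh and $c(h)<H$, it follows $a,x,h$, and a burst occurs.

In the third case, $c(x)=H+1$ and $x$ is larger than both leaves. So the token alternates between $h$ and the leaves until both leaves have count $H+1$. By (5), their counts previously summed to less than $H$. The number $r$ of leaf visits therefore satisfies $H\le r\le2H+2$. The token then returns to $x$, whose count becomes $H+2$. Since $a$ and $h$ are now spent, it moves to $b$. Thus $\nu_H=2r+3\in[2H,4H+7]$, while $\nu_H\le1$ in the other two cases.

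This proves the invariant and shows that the evolution depends only on $H$. If there were finitely many bursts, then $c(h)$ would eventually be constant and $x$ would be fresh in every late lap. This would force another burst, so there are infinitely many.

Finally, through lap $H$ the leaves have count at most $H+1$ and $c(x)\le H+2$. There is at most one burst per lap, so (5) gives $c(h)\le3(H+1)$. ∎
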